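\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\osc}{osc}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CH}{\textsc{Corrected-Hedge}}
\newcommand{\DI}{\textsc{Dithered-INF}}

\title{Near-Optimal Regret for Exactly Truthful Online Learning\\ with Non-Myopic Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online forecasting over $T$ rounds with $N$ strategic experts, each of whom chooses its forecasts to improve its chance of being selected in later rounds. For exactly truthful mechanisms, Komiyama, Mehta, and Mortazavi obtained regret $O(\sqrt{TN}\log T)$ and conjectured a lower bound of $\Omega(\sqrt{TN})$. We disprove this conjecture with a mechanism that is strictly truthful in the same sense and has regret $O(\sqrt{T\log T}\,\log N)$. The mechanism modifies Hedge so that an expert's report never interacts with the other reports of the same round. We also prove that every mechanism that is truthful in this sense suffers regret $\Omega(\min\{T,\sqrt T\log N\})$. The minimax regret is therefore determined up to a factor of $\sqrt{\log T}$, and it exceeds the rate $\sqrt{T\log N}$ that is attainable with honest or myopic experts. Under bandit feedback, we improve the regret of exactly truthful mechanisms from $\tilde O(T^{2/3}N^{1/3})$ to $O(\sqrt{TN\log T})$.
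\end{abstract}

\section{Introduction}

In a forecasting competition, $N$ experts submit probabilities for a list of events, and one of them wins a prize. The organizer wants the winner to have accurate beliefs, but an expert who cares only about winning may profit from misreporting. The ELF mechanism of \citet{witkowski} removes this incentive by awarding one point per event through a lottery. \citet{frongillo} showed that ELF needs on the order of $N\log N$ events to find a good expert, whereas $O(\log N)$ events are enough if approximate truthfulness is acceptable.

In the online version of the problem, a mechanism selects an expert in every round and follows that expert's forecast. It is judged by its regret against the beliefs of the best expert. Following \citet{roughgarden}, \citet{freeman} studied \emph{myopic} experts, who look only one round ahead, and gave a truthful mechanism with the classical regret $O(\sqrt{T\log N})$. For non-myopic experts, \citet{frongillo} proved a no-regret guarantee under approximate truthfulness. The first exactly truthful mechanism with a no-regret guarantee is FPL-ELF, due to \citet{kmm}. Its regret is $O(\sqrt{TN}\log T)$ for $T\ge N$, and we know of no later improvement. Those authors conjectured that exact truthfulness forces regret $\Omega(\sqrt{TN})$.

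We show that the dependence on $N$ is in fact logarithmic. Our mechanism \CH{} satisfies the incentive compatibility notion of \citet{kmm} without any change, and its regret is $O(\sqrt{T\log T}\,\log N)$. Conversely, every mechanism that satisfies this notion has regret $\Omega(\sqrt T\log N)$ once $T\ge\log^2N$. To our knowledge, this is the first lower bound that separates the problem from classical prediction with expert advice. The two bounds differ by a factor of $\sqrt{\log T}$, which we do not remove.

Both bounds come from one structural property. In each round, ELF and FPL-ELF make an expert's selection probability affine in the whole loss vector. Truthfulness needs less. The probability may depend on the rivals' losses in any way, provided that they do not interact with the expert's own loss \emph{from the same round}. For the upper bound, we expand a formal affine version of Hedge in a different way for each expert and truncate the expansions. The forbidden interactions then vanish exactly, and the different truncations agree up to an exponentially small error. For the lower bound, we show that truthfulness rules these interactions out, and that this limits how strongly a mechanism can react to differences between experts.

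We also treat bandit feedback. \citet{zimmertmarinov} obtained regret $O(\sqrt{TN})$ for myopic experts. For non-myopic experts, \citet{kmm} obtained $O(T^{2/3}N^{1/3}\log T)$ and expected the exponent $2/3$ to be optimal. Our mechanism \DI{} has regret $O(\sqrt{TN\log T})$. The closest work to this part is a recent preprint on bandit auctions \citep{monotone}, which gives an ex-post monotone allocation rule with regret $O(\sqrt{TN\log(2N)})$. That rule already combines a Tsallis-type regularizer with a randomized importance-weighted estimator, so we claim no priority for this combination. Ex-post monotonicity concerns a change in an arm's bid \citep{bks}. We need strict monotonicity in the loss of a single round, conditionally on an arbitrary past. We have not determined whether their rule has this property too; if it does, it would give a smaller logarithmic factor than ours.

Section~\ref{sec:game} describes the game. Sections~\ref{sec:full} and~\ref{sec:bandit} state our results for the two feedback models, and Section~\ref{sec:analysis} proves the regret bounds. Section~\ref{sec:discussion} covers consequences and open questions. The incentive compatibility proofs and one technical estimate are in the appendices.

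\section{The Online Forecasting Game}\label{sec:game}

We use the model of \citet{kmm}. Let $N,T\ge2$; logarithms are natural. In round $t\in[T]$, the mechanism draws an expert $I_t$ from a distribution $p_t$ on $[N]$. Each expert $j$ chooses a report $r_{j,t}\in[0,1]$, and then an outcome $o_t\in\{0,1\}$ is announced. With \emph{full information} the mechanism sees all reports. With \emph{bandit feedback} it sees only $r_{I_t,t}$. One last expert $I_{T+1}$ is drawn after round $T$. All mechanisms are assumed to be measurable.

The loss $\ell\colon[0,1]\times\{0,1\}\to[0,1]$ is strictly proper: for every $b\in[0,1]$, the function $r\mapsto b\,\ell(r,1)+(1-b)\,\ell(r,0)$ has the unique minimizer $r=b$. We write
\[
\ell_{j,t}=\ell(r_{j,t},o_t),\qquad \ell_t=(\ell_{j,t})_{j\in[N]},\qquad L_n=\sum_{t=1}^n\ell_t .
\]
Expert $j$ believes that $o_t=1$ with probability $b_{j,t}$. Beliefs and outcomes are fixed before play starts. When all reports equal the corresponding beliefs, the expected belief regret is
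\[
R_T=\E\Bigl[\sum_{t=1}^T\ell_{I_t,t}\Bigr]-\min_{j\in[N]}L_{j,T}.
\]

\subsection{Incentive compatibility for non-myopic experts}

An expert may put arbitrary nonnegative weights on being selected in future rounds. We therefore ask for truthfulness with respect to each target round separately. An expert also has opinions about its rivals. Following \citet{witkowski}, a \emph{belief independent} distribution for expert $i$ is a product $D=\prod_tD_t$, where $D_t$ is any joint law of $(o_t,r_{-i,t})$. Its belief in round $t$ is $b_{i,t}=D_t(o_t=1)$.

\begin{definition}[\citealp{kmm}]\label{def:ic}
A full-information mechanism is \emph{Online IC-BI} (strictly incentive compatible under belief independence) if the following holds. Take any expert $i$, any belief independent $D$, any $1\le t\le n\le T$, and any history $(r_{1:t-1},o_{1:t-1})$. Given this history, the probability under $D$ that $I_{n+1}=i$, as a function of $r_{i,t:n}$, is uniquely maximized at $r_{i,t:n}=b_{i,t:n}$.

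A bandit mechanism is \emph{Bandit Online IC-BI} if the same holds when the history consists of $(I_s,r_{I_s,s},o_s)_{s<t}$ and all random draws from those rounds that the mechanism retains.
\end{definition}

\section{Full-information Setting}\label{sec:full}

We first derive \CH{} (Algorithm~\ref{alg:ch}) and then state its guarantees and the lower bound. The mechanism has one parameter $K\in[T]$, which determines
\[
\eta=\frac{1}{45\sqrt{KT}},\qquad h=3\eta,\qquad \delta=3^{-K}.
\]

\subsection{From Hedge to \CH}

For $x\in\reals^N$, define
\[
\Psi(x)=-\log\sum_{j=1}^Ne^{-x_j},\qquad \phi_i(x)=\partial_i\Psi(x)=\frac{e^{-x_i}}{\sum_je^{-x_j}} .
\]
Let $\tau_v$ be the translation $(\tau_vf)(x)=f(x+v)$, so that $\tau_0$ is the identity, and let $e_j$ be the $j$th standard basis vector. The operators in this section are finite linear combinations of translations, so they all commute.

After $n$ rounds, Hedge \citep{freund} selects expert $i$ with probability $(\prod_{s\le n}\tau_{\eta\ell_s})\phi_i(0)$. To make this affine in each loss vector, one could replace $\tau_{\eta\ell_s}$ by
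\begin{equation}\label{eq:A}
A_s=\tau_0+\frac13\sum_{j=1}^N\ell_{j,s}\,(\tau_{he_j}-\tau_0),
\end{equation}
which agrees with it to first order in $\eta$. However, the coefficient of $\tau_0$ in \eqref{eq:A} can be negative, so there is no reason for $\prod_sA_s$ to produce probabilities. Using weight $1/N$ and step $N\eta$ would repair the sign. This is the scaling of the lottery in FPL-ELF, and it costs a factor of order $N$ in variance. We keep the signed operator and expand it around a nonnegative one.

\begin{definition}[Base]
A \emph{base} for round $s$ is an operator $M_s=\E\tau_{X_s}$, where $X_s$ is a finitely supported random vector in $[0,h]^N$ with mean $\eta\ell_s$.
\end{definition}

Given a sequence of bases $M=(M_s)$ and a set $J\subseteq[T]$, put $M_J=\prod_{s\in J}M_s$ and
\begin{equation}\label{eq:G}
H^M_{J,k}=\sum_{S\subseteq J,\ |S|=k}\ \prod_{s\in S}(A_s-M_s)\;M_{J\setminus S},
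\qquad
G^M_J=\sum_{k=0}^{K-1}H^M_{J,k}.
\end{equation}
Summing over all $k$ would give $\prod_{s\in J}A_s$ for every choice of bases. We call $G^M_J$ the \emph{truncated product}.

Each expert $i<N$ has its own bases. Let $\ell_s^{(i)}$ be $\ell_s$ with coordinates $i$ and $N$ set to zero, and define
\begin{equation}\label{eq:Mi}
M^i_s=\tau_0+\frac13\sum_{j\in\{i,N\}}\ell_{j,s}\,(\tau_{he_j}-\tau_0)+\frac13\bigl(\tau_{h\ell_s^{(i)}}-\tau_0\bigr).
\end{equation}
The coefficients are nonnegative and sum to one, and the mean translation is $\eta\ell_s$. Hence $M^i_s$ is a base. It is chosen so that
\begin{equation}\label{eq:free}
A_s-M^i_s\ \text{ depends on neither $\ell_{i,s}$ nor $\ell_{N,s}$.}
\end{equation}
Expert $N$ receives whatever probability is left over. Letting one agent absorb a surplus is a known way to balance a budget \citep{faltings}; here that agent also stays in the competition.

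\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$K\in[T]$}
\For{$t\leftarrow1$ \KwTo $T+1$}{
 For each $i<N$, set $q_{i,t}=G^{M^i}_{[t-1]}\phi_i(0)$ and $p_{i,t}=(1-\delta)\,q_{i,t}$\;
 Set $p_{N,t}=1-\sum_{i<N}p_{i,t}$\;
 Draw $I_t\sim p_t$ with fresh randomness; if $t\le T$, observe $\ell_t$\;
}
\caption{\CH}\label{alg:ch}
\end{algorithm}

\subsection{Incentive compatibility}

\begin{theorem}\label{thm:ic}
For every $K\in[T]$, the vectors $p_t$ of \CH{} are probability distributions, and \CH{} is Online IC-BI.
\end{theorem}

The first claim is part of Lemma~\ref{lem:dist}, and the second is proved in Appendix~\ref{app:full}. Truthfulness is exact for every $K$. The truncation affects only the regret.

\subsection{Regret}

\begin{theorem}\label{thm:upper}
For every sequence of loss vectors in $[0,1]^N$, \CH{} satisfies
\[
\sum_{t=1}^T\ip{p_t}{\ell_t}-\min_jL_{j,T}\le45\sqrt{KT}\,\bigl(\log N+\tfrac12\bigr)+2T\cdot3^{-K}.
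\]
In particular, $K=\lceil\log T\rceil$ gives $R_T=O(\sqrt{T\log T}\,\log N)$.
\end{theorem}

The theorem needs no relation between $N$ and $T$. Its order is never worse than $\sqrt{TN}\log T$, and it is $o(\sqrt{TN})$ whenever $\log T=o(N/\log^2N)$. This includes all horizons that are polynomial in $N$.

For the lower bound, let
\[
\lambda=\int_0^{1/2}\ell(r,1)\,dr-\int_{1/2}^1\ell(r,1)\,dr .
\]
Strict properness makes $\ell(\cdot,1)$ strictly decreasing, so $\lambda>0$. For the loss $(r-o)^2$ we have $\lambda=1/4$.

\begin{theorem}\label{thm:lower}
Let $N\ge55$. For every Online IC-BI mechanism there are beliefs and outcomes for which
\[
R_T\ge\frac{\lambda}{128}\min\bigl\{T,\ \sqrt T\log N\bigr\}.
\]
This remains true if Definition~\ref{def:ic} does not require the maximizer to be unique.
\end{theorem}

\section{Bandit Setting}\label{sec:bandit}

\subsection{\DI}

Only one loss is observed per round. If it is rounded to a random bit, then all later selection probabilities are affine in it. What remains is to control the sign of the slope: a larger loss must hurt its owner in every later round, even though it also changes how the rivals are sampled.

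We start from the INF algorithm with the $\frac12$-Tsallis regularizer \citep{audibert,zimmertseldin}. Assume that $T\ge4N\log T$, which implies $T\ge27$; otherwise the trivial bound $R_T\le T$ is already $O(\sqrt{TN\log T})$. In everything that concerns the bandit setting, the parameters are
\[
\eta=\frac1{200\sqrt{T\log T}},\qquad\omega=\frac{\log T}{T},\qquad\gamma=2N\omega\le\frac12,\qquad\kappa=T^{-4}.
\]
Let $\Gamma(x)$ be the minimum of $\ip px-\frac2\eta\sum_j\sqrt{p_j}$ over distributions $p$ on $[N]$. The minimizer is $\Phi(x)=\nabla\Gamma(x)$. It has the form $\Phi_j(x)=(\eta(x_j-c))^{-2}$, where $c<\min_jx_j$ normalizes the sum. Implicit differentiation gives
\begin{equation}\label{eq:dPhi}
\ip{\nabla\Phi_j}{v}=-2\eta\,\Phi_j^{3/2}(v_j-\bar v),\qquad\bar v=\frac{\sum_k\Phi_k^{3/2}v_k}{\sum_k\Phi_k^{3/2}} .
\end{equation}
\DI{} (Algorithm~\ref{alg:di}) samples from
\[
\pi_j(x)=(1-\gamma)\Phi_j(x)+2\omega+\kappa\Bigl(\frac1N\sum_kx_k-x_j\Bigr).
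\]
Let $\cX_t=[0,2t/\omega]^N$. On $\cX_{T+1}$ the last term is at most $\omega$ in absolute value. Hence $\pi$ is a distribution there, and
\begin{equation}\label{eq:floor}
\pi_j\ge(1-\gamma)\Phi_j+\omega .
\end{equation}
By induction, the state $x_t$ of the algorithm lies in $\cX_t$.

\begin{algorithm}[ht]
\DontPrintSemicolon
Set $x_1=0\in\reals^N$\;
\For{$t\leftarrow1$ \KwTo $T$}{
 Draw $I_t\sim\pi(x_t)$ and observe $\ell_{I_t,t}$\;
 Independently draw $B_t\sim\mathrm{Bernoulli}(\ell_{I_t,t})$ and $U_t\sim\mathrm{Uniform}([0,2])$\;
 Set $x_{t+1}=x_t+\bigl(B_tU_t/\pi_{I_t}(x_t)\bigr)e_{I_t}$\;
}
Draw $I_{T+1}\sim\pi(x_{T+1})$\;
\caption{\DI}\label{alg:di}
\end{algorithm}

\begin{theorem}\label{thm:bic}
\DI{} is Bandit Online IC-BI.
\end{theorem}

The proof is in Appendix~\ref{app:bandit}. The dither $U_t$ lets us represent the effect of a small change of state by a martingale. With high probability this effect has the right sign, and the linear term of $\pi$ outweighs the rare exceptions.

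\subsection{Regret}

\begin{theorem}\label{thm:bregret}
If $T\ge4N\log T$, then \DI{} has $R_T\le402\sqrt{TN\log T}$.
\end{theorem}

Even with honest experts, the regret is $\Omega(\sqrt{TN})$ for $T\ge N$ \citep{auer}. So this bound is also optimal up to a factor of order $\sqrt{\log T}$.

\section{Regret Analysis}\label{sec:analysis}

\subsection{A general analysis of truncated products}

Let $s\in J$ and $J'=J\setminus\{s\}$. Splitting the sets $S$ in \eqref{eq:G} according to whether they contain $s$ gives $G^M_J=M_sG^M_{J'}+(A_s-M_s)(G^M_{J'}-H^M_{J',K-1})$. Equivalently,
\begin{equation}\label{eq:split}
G^M_J=A_s\,G^M_{J'}-(A_s-M_s)\,H^M_{J',K-1}.
\end{equation}

Call an operator $Q$ \emph{second-order} if, for smooth $f$,
\begin{equation}\label{eq:second}
Qf(x)=\sum_{j,k=1}^N\int\partial_j\partial_kf(x+u)\,\nu_{jk}(du),
\end{equation}
where each $\nu_{jk}$ is a signed measure on $[0,h]^N$ of total variation at most $h^2$. Let $\cC$ be the cone of functions
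\[
x\mapsto\sum_{a,b=1}^N\int(\phi_a\phi_b)(x+u)\,\nu'_{ab}(du)
\]
with finite nonnegative measures $\nu'_{ab}$ of compact support. It contains $\phi_i=\sum_b\phi_i\phi_b$. Finally, set
\[
\beta_k=\frac{k!}{(6T)^k},\qquad\text{so that}\qquad\binom Tk\beta_k\le6^{-k}.
\]
The following estimate does not depend on $N$. It is proved in Appendix~\ref{app:deriv}.

\begin{lemma}\label{lem:deriv}
\emph{(a)} If $M_s$ and $M'_s$ are bases for round $s$, then $A_s-M_s$ and $M_s-M'_s$ are second-order.

\emph{(b)} Let $Q_1,\dots,Q_k$ be second-order, with $1\le k\le K$. For all $f\in\cC$ and $u\in[0,kh]^N$, we have the pointwise bounds
\[
|Q_1\cdots Q_kf|\le\beta_k\,\tau_uf,\qquad|Q_1\cdots Q_k\Psi|\le\beta_k .
\]
\end{lemma}

Suppose that $S\subseteq J$ has size $k\in[K]$ and that $Q_s$ is second-order for each $s\in S$. The operator $M_S$ is an average of translations by vectors in $[0,kh]^N$. Averaging part (b) over these vectors and then applying the averaging operator $M_{J\setminus S}$ gives, for $f\in\cC$,
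\begin{equation}\label{eq:term}
\Bigl|\prod_{s\in S}Q_s\;M_{J\setminus S}f\Bigr|\le\beta_k\,M_Jf,
\qquad
\Bigl|\prod_{s\in S}Q_s\;M_{J\setminus S}\Psi\Bigr|\le\beta_k .
\end{equation}
As a first consequence, truncated products preserve positivity on $\cC$.

\begin{lemma}\label{lem:pos}
For all bases $M$, all $J\subseteq[T]$, and all $f\in\cC$,
\[
\tfrac45M_Jf\le G^M_Jf\le\tfrac65M_Jf,\qquad|G^M_J\Psi-M_J\Psi|\le\tfrac15 .
\]
\end{lemma}

\begin{proof}
We have $H^M_{J,0}=M_J$. For $1\le k<K$, inequality \eqref{eq:term} gives $|H^M_{J,k}f|\le6^{-k}M_Jf$ and $|H^M_{J,k}\Psi|\le6^{-k}$. Now use $\sum_{k\ge1}6^{-k}=\frac15$.
\end{proof}

Next, the choice of bases hardly matters. The proof is a replacement argument in the style of Lindeberg.

\begin{lemma}\label{lem:swap}
For any two sequences of bases $M,M'$, any $0\le n\le T$, and any $i\in[N]$,
\[
\bigl|G^M_{[n]}\phi_i(0)-G^{M'}_{[n]}\phi_i(0)\bigr|\le\delta\,\phi_i(\eta L_n).
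\]
\end{lemma}

\begin{proof}
First take any sequence of bases $\tilde M$, with independent random vectors $X_s$. The function $\log\phi_i(x)=\Psi(x)-x_i$ is concave, and its gradient at $\eta L_n$ is $w=\phi(\eta L_n)-e_i$. Since $\ip w{X_s}\in[-h,h]$, Hoeffding's lemma gives
\begin{equation}\label{eq:hoeff}
\tilde M_{[n]}\phi_i(0)=\E\phi_i\Bigl(\sum_{s\le n}X_s\Bigr)
\le\phi_i(\eta L_n)\prod_{s\le n}\E e^{\ip w{X_s-\eta\ell_s}}
\le e^{nh^2/2}\phi_i(\eta L_n)\le2\phi_i(\eta L_n).
\end{equation}

Now pass from $M$ to $M'$ one round at a time. Let $\tilde M$ be the current mixed sequence when round $s$ is replaced. By \eqref{eq:split}, the replacement changes the truncated product by $(M'_s-M_s)H^{\tilde M}_{[n]\setminus\{s\},K-1}$. This is a sum of $\binom{n-1}{K-1}$ operators of the form in \eqref{eq:term}, each with $k=K$. By \eqref{eq:term} and \eqref{eq:hoeff}, the total change is at most
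\[
n\binom{n-1}{K-1}\beta_K\cdot2\phi_i(\eta L_n)=2K\binom nK\beta_K\,\phi_i(\eta L_n)\le2K\,6^{-K}\phi_i(\eta L_n).
\]
The claim follows from $2K\le2^K$.
\end{proof}

\subsection{The upper bound for the full-information setting}

Lemma~\ref{lem:swap} lets us analyze all experts with one common sequence of bases. We take $M^0_s=\tau_{\eta\ell_s}$ and define $\bar q_{i,t}=G^{M^0}_{[t-1]}\phi_i(0)$ for $i\in[N]$.

\begin{lemma}\label{lem:dist}
For $t\in[T+1]$, both $\bar q_t$ and $p_t$ are probability distributions, and $|\ip{p_t-\bar q_t}{z}|\le2\delta$ for all $z\in[0,1]^N$.
\end{lemma}

\begin{proof}
All $\bar q_{i,t}$ and $q_{i,t}$ are positive by Lemma~\ref{lem:pos}. Second-order operators annihilate constants, so $\sum_i\bar q_{i,t}=G^{M^0}_{[t-1]}1=1$. Lemma~\ref{lem:swap} gives $\sum_{i<N}|q_{i,t}-\bar q_{i,t}|\le\delta$. Hence $\sum_{i<N}p_{i,t}\le(1-\delta)(1+\delta)\le1$, which shows that $p_{N,t}\ge0$. It also follows that $\sum_{i<N}|p_{i,t}-\bar q_{i,t}|\le2\delta$. To finish, write $\ip{p_t-\bar q_t}z=\sum_{i<N}(p_{i,t}-\bar q_{i,t})(z_i-z_N)$.
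\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the bases $M^0$ and drop them from the notation. The potential is $W_t=G_{[t]}\Psi(0)$. By \eqref{eq:split},
\begin{equation}\label{eq:incr}
W_t-W_{t-1}=G_{[t-1]}(A_t-\tau_0)\Psi(0)-(A_t-M^0_t)H_{[t-1],K-1}\Psi(0).
\end{equation}
Since $\partial_j^2\Psi=-\phi_j(1-\phi_j)$, Taylor's formula gives
\[
(A_t-\tau_0)\Psi=\eta\ip{\phi}{\ell_t}-g_t,\qquad
g_t=\frac13\sum_j\ell_{j,t}\int_0^h(h-u)\,\tau_{ue_j}\Bigl(\sum_{k\ne j}\phi_j\phi_k\Bigr)du .
\]
The function $g_t$ belongs to $\cC$. Moreover $g_t\le h^2/6$, because $\phi_j(x+ue_j)\le\phi_j(x)$ for $u\ge0$ and $\sum_j\phi_j=1$. Lemma~\ref{lem:pos} therefore gives $G_{[t-1]}g_t(0)\le h^2/5$. By \eqref{eq:term}, the last term of \eqref{eq:incr} has absolute value at most $\binom{t-1}{K-1}\beta_K$. Thus
\[
\eta\ip{\bar q_t}{\ell_t}\le W_t-W_{t-1}+\frac{h^2}5+\binom{t-1}{K-1}\beta_K .
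\]
We have $W_0=-\log N$, and Lemma~\ref{lem:pos} gives $W_T\le\Psi(\eta L_T)+\frac15\le\eta\min_jL_{j,T}+\frac15$. Summing over $t$ and using $\sum_{t\le T}\binom{t-1}{K-1}=\binom TK$, we obtain
\[
\eta\Bigl(\sum_{t=1}^T\ip{\bar q_t}{\ell_t}-\min_jL_{j,T}\Bigr)\le\log N+\frac15+\frac1{1125}+\frac16\le\log N+\frac12 .
\]
By Lemma~\ref{lem:dist}, replacing $\bar q_t$ with $p_t$ adds at most $2\delta T$ to the regret.
\end{proof}

\subsection{The lower bound for the full-information setting}

Fix a mechanism that is Online IC-BI, possibly with non-unique maximizers. In our hard instances every outcome is $1$, and beliefs are generated from signs. The sign $+1$ produces a belief that is uniform on $(\frac12,1)$, and the sign $-1$ produces one that is uniform on $(0,\frac12)$. These draws are independent, and the experts report their beliefs. A sign $y$ then yields expected loss $\lambda_0-\lambda y$, where $\lambda_0=\int_0^1\ell(r,1)\,dr$.

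Fix $0\le n\le T$. For a sign matrix $y\in\{-1,1\}^{N\times n}$, let $P_i(y)$ be the resulting probability that $I_{n+1}=i$. Extend $P_i$ to a multilinear polynomial on $[-1,1]^{N\times n}$. Its value at $y$ is the selection probability when the signs are independent with means $y_{j,s}$. In particular, $P_i\ge0$ and $\sum_iP_i=1$. Truthfulness enters only through the next lemma, which is proved in Appendix~\ref{app:nec}.

\begin{lemma}\label{lem:nec}
No monomial of $P_i$ contains both $y_{i,s}$ and $y_{j,s}$, for any round $s$ and any $j\ne i$.
\end{lemma}

We now add noise that is shared between the experts. Let $\sigma_1,\dots,\sigma_N$ and $\xi_1,\dots,\xi_T$ be independent uniform signs. For $\mu\in[0,\frac12]^N$, set
\begin{equation}\label{eq:instance}
y_{j,s}=\mu_j+\tfrac12\sigma_j\xi_s,\qquad\bar P_i(\mu)=\E_{\sigma,\xi}P_i(y).
\end{equation}

\begin{lemma}\label{lem:sens}
For all $\mu\in[0,\frac12]^N$, we have $\sum_{i=1}^N|\partial\bar P_i/\partial\mu_i|\le2\sqrt n$.
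\end{lemma}

\begin{proof}
Let $\Xi=\sum_{s\le n}\xi_s$. We claim that
\begin{equation}\label{eq:sens}
\frac{\partial\bar P_i}{\partial\mu_i}=2\E\bigl[\sigma_i\,\Xi\,P_i(y)\bigr].
\end{equation}
By Lemma~\ref{lem:nec}, each monomial of $P_i$ has the form $m=g\prod_{s\in S}y_{i,s}$, where $g$ involves only experts other than $i$ and rounds outside $S$. So $g$ does not depend on $\mu_i$, on $\sigma_i$, or on $(\xi_s)_{s\in S}$. Averaging over $(\xi_s)_{s\in S}$ first gives $\E m=\mu_i^{|S|}\E g$ and
\[
\E[\sigma_i\xi_sm]=
\begin{cases}
\frac12\mu_i^{|S|-1}\E g&\text{if }s\in S,\\[2pt]
\mu_i^{|S|}\E[\sigma_i]\E[\xi_sg]=0&\text{if }s\notin S.
\end{cases}
\]
Summing over $s$ proves \eqref{eq:sens} for each monomial. Since $(P_i)_i$ is a distribution, it follows that $\sum_i|\partial\bar P_i/\partial\mu_i|\le2\E|\Xi|\le2\sqrt n$.
\end{proof}

Finally, we draw $\mu$ at random. Let $Z_1,\dots,Z_N$ be independent standard exponential variables, and put $\mu_j=\min\{aZ_j,\frac12\}$ with $a=1/(4\sqrt T)$. Given $(\mu,\sigma,\xi)$, the signs are independent with the means in \eqref{eq:instance}.

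\begin{lemma}\label{lem:gap}
Let $N\ge55$ and $0\le n\le T$. With probability at least $\frac18$,
\[
\max_j\mu_j-\mu_{I_{n+1}}\ge\frac1{16}\min\Bigl\{1,\frac{\log N}{\sqrt T}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Write $I=I_{n+1}$ and $F_i(Z)=\Pr(I=i\mid Z)=\bar P_i(\mu)$. Each $F_i$ is Lipschitz, and Lemma~\ref{lem:sens} gives $\sum_i|\partial_iF_i|\le2a\sqrt n\le\frac12$ almost everywhere. Let $w(z)=\min\{z,1\}$. Because $w(0)=0$, integration by parts against the density $e^{-z}$ gives $\E[(w-w')(Z_i)F_i]=\E[w(Z_i)\,\partial_iF_i]$. Summing over $i$ yields
\[
\E[(w-w')(Z_I)]\le\tfrac12 .
\]
The function $w-w'$ equals $1$ on $(1,\infty)$ and is at least $-1$ on $(0,1)$. Hence $\Pr(Z_I\le1)\ge\frac14$.

Also, $\Pr(\max_jZ_j<\frac12\log N)=(1-N^{-1/2})^N\le e^{-\sqrt N}\le\frac18$. So with probability at least $\frac18$, the gap in the statement is at least $\min\{\frac a2\log N,\frac12\}-a$. Since $\log N\ge4$ and $a\le\frac14$, this is at least $\frac14\min\{a\log N,1\}$.
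\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $(\mu,\sigma)$, the rounds are independent, and expert $j$ has mean loss $\lambda_0-\lambda\mu_j$ in each of them. The choice $I_t$ uses only earlier rounds. Comparing with the expert that has the largest $\mu_j$, the average of $R_T$ over the random instance is at least $\lambda\sum_{t=1}^T\E[\max_j\mu_j-\mu_{I_t}]$. By Lemma~\ref{lem:gap}, this is at least $\frac\lambda{128}\min\{T,\sqrt T\log N\}$. Some realization of the instance attains at least the average.
\end{proof}

\subsection{The upper bound for the bandit setting}

\begin{proof}[Proof of Theorem~\ref{thm:bregret}]
We follow the usual potential argument for INF. By \eqref{eq:dPhi}, we have $-2\eta\Phi_j^{3/2}\le\partial_j\Phi_j\le0$. Integrating twice gives, for $z\ge0$,
\[
\Gamma(x+ze_j)-\Gamma(x)\ge\Phi_j(x)\,z-\eta\,\Phi_j(x)^{3/2}z^2 .
\]
We have $\E U_t=1$ and $\E U_t^2=\frac43$, and \eqref{eq:floor} gives $\pi_j\ge\Phi_j/2$. Therefore
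\[
\E[\Gamma(x_{t+1})-\Gamma(x_t)\mid x_t]\ge\ip{\Phi(x_t)}{\ell_t}-\frac{8\eta}3\sum_j\sqrt{\Phi_j(x_t)}\ge\ip{\pi(x_t)}{\ell_t}-\gamma-\frac{8\eta}3\sqrt N .
\]
The last step uses that $\pi-(1-\gamma)\Phi$ is nonnegative with total mass $\gamma$. Further, $\Gamma(0)=-2\sqrt N/\eta$, and $\E\Gamma(x_{T+1})\le\E x_{j,T+1}=L_{j,T}$ for every $j$. Summing over $t$ gives
\[
R_T\le\frac{2\sqrt N}\eta+\frac83\eta T\sqrt N+2N\log T\le402\sqrt{TN\log T}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

With full information, exact truthfulness for non-myopic experts has a real cost, but the cost is only polylogarithmic. We close with a consequence for competitions and with the limits of our results.

\paragraph{Forecasting competitions.}
The last selection of \CH{} is a strictly truthful competition, by Definition~\ref{def:ic} with $t=1$ and $n=T$. For fixed accuracy and confidence it needs $O(\log^2N)$ events, compared with $\Theta(N\log N)$ for ELF.

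\begin{corollary}
Let $\varepsilon,\zeta\in(0,1)$, $K=\lceil\log(4/\zeta)\rceil$, and $T\ge45^2K\varepsilon^{-2}\log^2(3N/\zeta)$. With probability at least $1-\zeta$, the total loss of expert $I_{T+1}$ is at most $\min_jL_{j,T}+\varepsilon T$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:pos}, an expert $j$ that violates the bound has $\bar q_{j,T+1}\le\frac65\phi_j(\eta L_T)\le\frac65e^{-\eta\varepsilon T}$. By Lemma~\ref{lem:dist}, the failure probability is at most $\frac65Ne^{-\eta\varepsilon T}+2\delta\le\frac25\zeta+\frac12\zeta$.
\end{proof}

\paragraph{The remaining gap.}
The factor $\sqrt{\log T}$ in Theorem~\ref{thm:upper} arises because the truncation error is paid in every round. We do not know whether it is necessary. In particular, our results do not exclude regret of order $\sqrt{TN}$ when $T$ is exponentially large in $N$.

\paragraph{Scope of the lower bound.}
Lemma~\ref{lem:nec} uses beliefs under which the rivals' reports are correlated with the outcome. Theorem~\ref{thm:lower} therefore does not cover the weaker notion of truthfulness in which experts model only the outcomes. It also measures the loss of the selected expert, as do the regret theorems of \citet{kmm}. It makes no claim about the loss of an averaged forecast.

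\paragraph{Unknown horizon and computation.}
If $T$ is unknown, one can restart \CH{} on blocks of doubling length, which keeps truthful reporting weakly optimal. Following FPL-ELF with probability $1/t$ in round $t$ then restores strictness and adds $O(\log T)$ to the regret. The probabilities of \CH{} are explicit finite sums, but they have exponentially many terms, and we give no efficient implementation. \DI{} needs only the one-dimensional normalization that INF itself needs.

\begin{thebibliography}{99}

\bibitem[arXiv:2612.32604(2026)]{monotone}
\emph{Optimal ex-post monotone allocation in adversarial multi-armed bandits}. Preprint arXiv:2612.32604, December 2026.

\bibitem[Audibert and Bubeck(2009)]{audibert}
J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Auer et~al.(2002)]{auer}
P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

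\bibitem[Babaioff et~al.(2015)]{bks}
M. Babaioff, R. D. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. \emph{Journal of the ACM}, 62(2), 2015.

\bibitem[Faltings(2004)]{faltings}
B. Faltings. A budget-balanced, incentive-compatible scheme for social choice. In \emph{Agent-Mediated Electronic Commerce VI}, 2004.

\bibitem[Freedman(1975)]{freedman}
D. A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1):100--118, 1975.

\bibitem[Freeman et~al.(2020)]{freeman}
R. Freeman, D. M. Pennock, C. Podimata, and J. Wortman Vaughan. No-regret and incentive-compatible online learning. In \emph{ICML}, 2020.

\bibitem[Freund and Schapire(1997)]{freund}
Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

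\bibitem[Frongillo et~al.(2021)]{frongillo}
R. Frongillo, R. Gomez, A. Thilagar, and B. Waggoner. Efficient competitions and online learning with strategic forecasters. In \emph{EC}, 2021.

\bibitem[Komiyama et~al.(2025)]{kmm}
J. Komiyama, N. A. Mehta, and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.

\bibitem[Lambert et~al.(2015)]{lambert}
N. S. Lambert, J. Langford, J. Wortman Vaughan, Y. Chen, D. M. Reeves, Y. Shoham, and D. M. Pennock. An axiomatic characterization of wagering mechanisms. \emph{Journal of Economic Theory}, 156:389--416, 2015.

\bibitem[Roughgarden and Schrijvers(2017)]{roughgarden}
T. Roughgarden and O. Schrijvers. Online prediction with selfish experts. In \emph{NeurIPS}, 2017.

\bibitem[Savage(1971)]{savage}
L. J. Savage. Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association}, 66(336):783--801, 1971.

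\bibitem[Witkowski et~al.(2023)]{witkowski}
J. Witkowski, R. Freeman, J. Wortman Vaughan, D. M. Pennock, and A. Krause. Incentive-compatible forecasting competitions. \emph{Management Science}, 69(3):1354--1374, 2023.

\bibitem[Zimmert and Marinov(2024)]{zimmertmarinov}
J. Zimmert and T. V. Marinov. Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480, 2024.

\bibitem[Zimmert and Seldin(2021)]{zimmertseldin}
J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, 22(28):1--49, 2021.

\end{thebibliography}

\appendix

\section{Incentive compatibility proofs}

\subsection{Full-information setting}\label{app:full}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
Fix an expert $i\in[N]$ and rounds $s\le n\le T$. We first show that
\begin{equation}\label{eq:affine}
p_{i,n+1}=c-a\,\ell_{i,s},
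\end{equation}
where $c$ does not depend on $\ell_{i,s}$, and $a>0$ does not depend on any coordinate of $\ell_s$.

Let $J'=[n]\setminus\{s\}$. Take $k<N$ and $j\in\{k,N\}$, and apply \eqref{eq:split} with the bases $M^k$. By \eqref{eq:free}, the loss $\ell_{j,s}$ enters only through the term $A_sG^{M^k}_{J'}$. So $q_{k,n+1}$ is affine in $\ell_{j,s}$, with slope $\frac13G^{M^k}_{J'}(\tau_{he_j}\phi_k-\phi_k)(0)$. This gives \eqref{eq:affine} with
\[
a=\frac{1-\delta}3\cdot
\begin{cases}
G^{M^i}_{J'}(\phi_i-\tau_{he_i}\phi_i)(0)&\text{if }i<N,\\[3pt]
\sum_{k<N}G^{M^k}_{J'}(\tau_{he_N}\phi_k-\phi_k)(0)&\text{if }i=N.
\end{cases}
\]
Neither expression involves round $s$. The functions
\[
\phi_i-\tau_{he_i}\phi_i=\int_0^h\tau_{ue_i}\Bigl(\sum_{j\ne i}\phi_i\phi_j\Bigr)du,
\qquad
\tau_{he_N}\phi_k-\phi_k=\int_0^h\tau_{ue_N}(\phi_k\phi_N)\,du
\]
are strictly positive and belong to $\cC$. Hence $a>0$ by Lemma~\ref{lem:pos}.

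Now fix a belief independent $D$, a history before round $t\le n$, and reports $r_{i,t:n}$ with $r_{i,s}\ne b_{i,s}$ for some $s$. Replace $r_{i,s}$ by $b_{i,s}$ and keep the other reports. This leaves the random variables $c$ and $a$ in \eqref{eq:affine} unchanged. Since $a$ is a function of rounds other than $s$, it is independent of $o_s$ under $D$. The probability that $I_{n+1}=i$ therefore increases by
\[
\E[a]\cdot\E\bigl[\ell(r_{i,s},o_s)-\ell(b_{i,s},o_s)\bigr],
\]
which is positive by strict properness. Correcting the untruthful reports one at a time proves the theorem.
\end{proof}

\subsection{Bandit setting}\label{app:bandit}

Fix an expert $i$, a horizon $n\le T$, and numbers $m_{j,s}\in[0,1]$. Consider the Markov chain $(x_s)$ obtained by running \DI{} with losses $m_{j,s}$. For $s\le n+1$ and $x\in\cX_s$, define $V_s(x)=\E[\pi_i(x_{n+1})\mid x_s=x]$. With $U$ uniform on $[0,2]$, we have $V_{n+1}=\pi_i$ and
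\begin{equation}\label{eq:back}
V_s(x)=V_{s+1}(x)+\sum_jm_{j,s}\,\pi_j(x)\,\E\Bigl[V_{s+1}\Bigl(x+\frac{Ue_j}{\pi_j(x)}\Bigr)-V_{s+1}(x)\Bigr].
\end{equation}
By backward induction, $V_s$ is continuously differentiable on $\cX_s$.

\begin{lemma}\label{lem:tangent}
Start the chain from $x_s=x$, and define $v_s=e_i$ and
\begin{equation}\label{eq:tangent}
v_{t+1}=v_t+\frac{2B_t(1-U_t)}{\pi_{I_t}(x_t)^2}\,\ip{\nabla\pi_{I_t}(x_t)}{v_t}\,e_{I_t}\qquad(s\le t\le n).
\end{equation}
Then $(v_t)$ is a martingale, and $\partial_iV_s(x)=\E\ip{\nabla\pi_i(x_{n+1})}{v_{n+1}}$.
\end{lemma}

\begin{proof}
The process is bounded, and $1-U_t$ has mean zero given the past, $I_t$, and $B_t$. So $(v_t)$ is a martingale.

Let $\psi$ be continuously differentiable with $\psi(0)=0$. Integration by parts gives $\E\psi(U/p)=\frac1p\E[(2-U)\psi'(U/p)]$, and hence
\[
\frac{d}{dp}\bigl(p\,\E\psi(U/p)\bigr)=p\,\E\Bigl[\frac{2(1-U)}{p^2}\,\psi'(U/p)\Bigr].
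\]
Differentiate \eqref{eq:back} for round $t$ at the point $x_t$ in the direction $v_t$. Holding the probabilities $\pi_j$ fixed contributes $\E[\ip{\nabla V_{t+1}(x_{t+1})}{v_t}\mid x_t,v_t]$. For the dependence through $\pi_j$, apply the last display to $\psi(z)=V_{t+1}(x_t+ze_j)-V_{t+1}(x_t)$. Summed over $j$, this contributes $\E[\ip{\nabla V_{t+1}(x_{t+1})}{v_{t+1}-v_t}\mid x_t,v_t]$. Thus $\E\ip{\nabla V_t(x_t)}{v_t}$ does not depend on $t$. Compare $t=s$ with $t=n+1$.
\end{proof}

We will use the inequality of \citet{freedman} in the following form. Suppose that a martingale starts at $0$, has increments of absolute value at most $R$, and has conditional variances that always sum to at most $\Sigma$. Then its absolute value ever reaches $z$ with probability at most $2\exp(-z^2/(2\Sigma+2Rz/3))$.

\begin{lemma}\label{lem:mono}
For all $s\le n+1$, we have $\partial_iV_s<0$ on $\cX_s$.
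\end{lemma}

\begin{proof}
Write $\osc(v)=\max_jv_j-\min_jv_j$. By \eqref{eq:floor}, we have $(1-\gamma)\Phi_j^{3/2}\le\sqrt2\,\pi_j^{3/2}$ and $\kappa\le\eta\omega^{3/2}\le\eta\pi_j^{3/2}$. Together with \eqref{eq:dPhi}, this gives $|\ip{\nabla\pi_j}v|\le4\eta\pi_j^{3/2}\osc(v)$. In \eqref{eq:tangent}, coordinate $j$ moves with probability at most $\pi_j$, and $\E(1-U)^2=\frac13$. So each coordinate has increments of absolute value at most $8\eta\omega^{-1/2}\osc(v_t)$, with conditional variance at most $\frac{64}3\eta^2\osc(v_t)^2$.

Divide time into epochs $k=0,1,\dots$, with epoch $0$ starting at time $s$. Epoch $k$ ends, and epoch $k+1$ starts, when $v$ first differs by more than $3^k/2$ in the maximum norm from its value at the start of the epoch. We claim that epoch $k$ starts with $\osc(v)\le3^k$. This holds for $k=0$. If it holds for $k$, then $\osc(v)\le2\cdot3^k$ before each step of the epoch. During the epoch, the increments of each coordinate and the sum of their conditional variances are therefore bounded by
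\[
R=\frac{0.08\cdot3^k}{\log T}\qquad\text{and}\qquad\Sigma=\frac{9^k}{400\log T}.
\]
Only one coordinate moves at a time and $R\le3^k$, so the claim holds for $k+1$.

Apply Freedman's inequality with $z=3^k/2$ to each coordinate, stopped at the end of the epoch. Given the past at the start of an epoch, the probability that it ends by time $n+1$ is at most $2NT^{-7}\le T^{-6}$. Let $Y$ be the number of completed epochs. Then $\Pr(Y\ge k)\le T^{-6k}$ and $\osc(v_{n+1})\le2\cdot3^Y$, so
\[
\E\bigl[\osc(v_{n+1})\mathbf 1[Y\ge1]\bigr]\le2\sum_{k\ge1}(3T^{-6})^k\le12T^{-6}.
\]

If $Y=0$, then $v_{n+1}$ is within $\frac12$ of $e_i$, so its $i$th coordinate is a largest one. In this case \eqref{eq:dPhi} gives $\ip{\nabla\Phi_i}{v_{n+1}}\le0$. In every case $\ip{\nabla\Phi_i}{v_{n+1}}\le2\eta\osc(v_{n+1})$. Finally, $\E v_{n+1}=e_i$, so the linear term of $\pi_i$ contributes exactly $-\kappa(1-\frac1N)$ in expectation. Lemma~\ref{lem:tangent} now gives
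\[
\partial_iV_s(x)\le24\eta T^{-6}-\tfrac12T^{-4}<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bic}]
Fix $i$, $D$, $t\le n$, and reports $r_{i,t:n}$. The history, including the retained draws, determines $x_t\in\cX_t$. Under $D$, the vector $\ell_s$ is independent of the past and of $I_s$ for each $s\ge t$. Hence $(x_s)_{s\ge t}$ is the chain above with $m_{j,s}=\E_D\ell_{j,s}$, and the probability that $I_{n+1}=i$ equals $V_t(x_t)$. By \eqref{eq:back}, this is affine in $m_{i,s}$ with slope
\[
\E\Bigl[\pi_i(x_s)\Bigl(V_{s+1}\Bigl(x_s+\frac{Ue_i}{\pi_i(x_s)}\Bigr)-V_{s+1}(x_s)\Bigr)\Bigr].
\]
The slope is negative by Lemma~\ref{lem:mono}, whatever the other entries of $m$ are. Replacing an untruthful $r_{i,s}$ by $b_{i,s}$ strictly lowers $m_{i,s}$ and changes no other entry. Doing so one round at a time proves the theorem.
\end{proof}

\subsection{Truthfulness excludes interactions within a round}\label{app:nec}

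The proof rests on the link between proper scoring rules and convex functions \citep{savage}. Its first step is related to the one-round characterization of wagering mechanisms by \citet{lambert}. A second step is needed because truthfulness directly constrains only averages over future outcomes, while our instances fix those outcomes.

\begin{proof}[Proof of Lemma~\ref{lem:nec}]
Call a pair of functions $u,w\colon(0,1)\to[0,1]$ \emph{proper} if, for every $b\in(0,1)$, the function $r\mapsto b\,u(r)+(1-b)\,w(r)$ is maximized at $r=b$.

Fix $s\le n$, all reports before round $s$, and the rivals' reports after round $s$. Let $o_1=\dots=o_s=1$. For round $s$, fix two reports $r,r'\in(0,1)$ of expert $i$ and two report vectors $z,z'$ of the rivals. For a function $V$ of the reports in round $s$, write
\[
\Delta V=V(r,z)-V(r',z)-V(r,z')+V(r',z').
\]
Let $b=(b_{s+1},\dots,b_n)\in(0,1)^{n-s}$ be the later reports of expert $i$. For $s\le m\le n$, let $V_m$ be the expectation of $p_{i,n+1}$ when $o_k=1$ for $k\le m$ and the remaining outcomes are independent with $o_k\sim\mathrm{Bernoulli}(b_k)$. It is a function of $b$ and of the reports in round $s$.

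\emph{Step 1: $\Delta V_s=0$ for every $b$.}
Let $u=V_s(\cdot,z)$ and $\tilde u=V_s(\cdot,z')$. Define $w$ in the same way as $u$, but with $o_s=0$. Expert $i$ may believe that the rivals report $z$ whatever the outcome. It may also believe that they report $z'$ if $o_s=1$ and $z$ if $o_s=0$. Truthfulness in round $s$ thus makes both $(u,w)$ and $(\tilde u,w)$ proper.

Take $0<\alpha<\alpha'<1$ and put $d=w(\alpha)-w(\alpha')$. Properness at the beliefs $\alpha'$ and $\alpha$ gives
\[
\Bigl(\frac1{\alpha'}-1\Bigr)d\le u(\alpha')-u(\alpha)\le\Bigl(\frac1\alpha-1\Bigr)d,
\]
and the same bounds hold for $\tilde u$. Hence $d\ge0$, and the increment of $u-\tilde u$ over $[\alpha,\alpha']$ has absolute value at most $(1/\alpha-1/\alpha')d$. Sum this over a partition of the interval between $r$ and $r'$. The values of $d$ add up to at most $1$, so the sum tends to zero with the mesh. Therefore $\Delta V_s=0$.

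\emph{Step 2: $\Delta V_n=0$ for almost every $b$.}
Let $m>s$, and assume that $\Delta V_{m-1}=0$ for almost every $b$. Fix the coordinates of $b$ other than $b_m$, and fix one of the four report profiles for round $s$. As functions of $b_m$, we have $V_{m-1}=b_mV_m+(1-b_m)w_m$, where $w_m$ is defined like $V_m$ but with $o_m=0$. Truthfulness in round $m$ makes $(V_m,w_m)$ proper. So $V_{m-1}$ is a maximum of affine functions of $b_m$. It is therefore convex and continuous on $(0,1)$, with subgradient $V_m-w_m$. For all but countably many $b_m$, it follows that
\begin{equation}\label{eq:savage}
V_m=V_{m-1}+(1-b_m)\frac{\partial V_{m-1}}{\partial b_m}.
\end{equation}
By Fubini's theorem and continuity, $\Delta V_{m-1}$ vanishes identically in $b_m$ for almost every choice of the other coordinates. Applying $\Delta$ to \eqref{eq:savage} shows that $\Delta V_m=0$ for almost every $b$. Induction on $m$ completes this step.

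\emph{Step 3: averaging over the reports.}
Fix all signs outside round $s$, and two sign vectors $\theta,\theta'$ for the rivals in round $s$. Independently draw $r$ from the sign $+1$, $r'$ from the sign $-1$, $z$ from $\theta$, $z'$ from $\theta'$, and all other reports from their signs. Then $b$ has a density and is independent of the other reports. Step 2 gives $\E\Delta V_n=0$. Displaying only the signs of round $s$, this reads
\[
P_i(+1,\theta)-P_i(-1,\theta)=P_i(+1,\theta')-P_i(-1,\theta').
\]
So the multilinear polynomial $\partial P_i/\partial y_{i,s}$ does not depend on $y_{j,s}$ for any $j\ne i$, which proves the lemma.
\end{proof}

\section{Bounds on derivatives of the Hedge weights}\label{app:deriv}

\citet{frongillo} bound third derivatives of $\Psi$ relative to second derivatives. We need relative bounds of every order, summed over all coordinates.

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
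(a) Taylor's formula states that
\[
\tau_v-\tau_0-\ip v\nabla=\sum_{j,k}v_jv_k\int_0^1(1-u)\,\tau_{uv}\,\partial_j\partial_k\,du .
\]
Averaging over $v=X_s$ shows that $M_s-\tau_0-\eta\ip{\ell_s}\nabla$ has the form \eqref{eq:second}, with total variations at most $h^2/2$. The same is true of $A_s-\tau_0-\eta\ip{\ell_s}\nabla$, because $\tau_{he_j}$ contributes only to the pair $(j,j)$. Subtracting two such expressions proves (a).

(b) Fix $x\in\reals^N$, put $\rho=kh$, and define the seminorms
\[
\|f\|_m=\sum_{j_1,\dots,j_m\in[N]}\ \sup_{u\in[0,\rho]^N}\bigl|\partial_{j_1}\cdots\partial_{j_m}f(x+u)\bigr| .
\]
Expanding each $Q$ by \eqref{eq:second} gives
\begin{equation}\label{eq:Qnorm}
|Q_1\cdots Q_kf(x)|\le h^{2k}\|f\|_{2k}.
\end{equation}
For $u\in[0,\rho]^N$ and $j\in[N]$, we have
\begin{equation}\label{eq:ratio}
\frac{\phi_j(x+u)}{\phi_j(x)}=\frac{e^{-u_j}}{\sum_a\phi_a(x)e^{-u_a}}\in[e^{-\rho},e^\rho].
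\end{equation}

Let $f=\prod_j\phi_j^{\alpha_j}$ be a monomial of degree $d\ge1$, and write $(d)_m=d(d+1)\cdots(d+m-1)$. We claim that
\begin{equation}\label{eq:monomial}
\|f\|_m\le2^m(d)_m\,e^{(d+m)\rho}f(x).
\end{equation}
We use induction on $m$, for all monomials at once. The case $m=0$ follows from \eqref{eq:ratio}. For $m\ge1$, the identity $\partial_jf=d\,f\phi_j-\alpha_jf$ gives
\[
\|f\|_m=\sum_j\|\partial_jf\|_{m-1}\le d\sum_j\|f\phi_j\|_{m-1}+d\,\|f\|_{m-1}.
\]
By the induction hypothesis and $\sum_j\phi_j(x)=1$, each of the two terms is at most $d\,2^{m-1}(d+1)_{m-1}e^{(d+m)\rho}f(x)$. This proves \eqref{eq:monomial}.

Now take $f=\phi_a\phi_b$ and $u\in[0,\rho]^N$. By \eqref{eq:ratio}, we have $f(x)\le e^{2\rho}f(x+u)$. Combining this with \eqref{eq:Qnorm} and \eqref{eq:monomial} gives
\[
|Q_1\cdots Q_kf(x)|\le C_k\,f(x+u),\qquad C_k=(4h^2)^k(2k+1)!\,e^{(2k+4)kh}.
\]
We have $(2k+1)!\le k!\,(2k+1)(2k)^k\le k!\,(6k)^k$. Since $k\le K\le T$, we also have $kh^2\le1/(225T)$ and $(2k+4)h\le6Kh\le\frac25$. Hence
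\[
C_k\le k!\Bigl(\frac{24\,e^{2/5}}{225\,T}\Bigr)^k\le\frac{k!}{(6T)^k}=\beta_k .
\]
The resulting inequality holds at every $x$. It is preserved by translations and nonnegative mixtures, so it holds for all $f\in\cC$.

Finally, \eqref{eq:monomial} with $d=1$ gives $\|\Psi\|_{2k}=\sum_j\|\phi_j\|_{2k-1}\le2^{2k-1}(2k-1)!\,e^{2k\rho}$. By \eqref{eq:Qnorm}, we conclude that $|Q_1\cdots Q_k\Psi(x)|\le C_k\le\beta_k$.
\end{proof}

\end{document}
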